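# INNER SEARCH AND DUAL SIMPLEX METHODS WITH ARBITRARILY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Dual simplex methods that store only a basis of $n$ constraints and break ties in the ratio test lexicographically are studied. Their iteration counts are estimated independently of the number of constraints, which may be infinite. The most violated constraint rule is proved to converge in value for every linear semi-infinite program with bounded coefficients and a nonempty bounded optimal set, without any Haar or nondegeneracy condition. For inner search on a convex body of diameter $D$, started at distance $r$ from the boundary, a rule for moving the starting point is given under which relative accuracy $\varepsilon$ takes at most $n^{O(n)}\log(D/(r\varepsilon))$ exchanges. With a constant starting point and fixed $n$ and $D/r$ it takes $O(\varepsilon^{-n})$ exchanges, and for $n=3\nu+1$ it can take order $\varepsilon^{-\nu}$.

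**1. Introduction.** We deal with the problem of minimizing $A_0x$ over the nonempty set

$$W=\{x\in R^n:\ A_ix\le b_i\ \ \forall i\in C\}. \tag{1.1}$$

Here $A_0$ and the $A_i$ are nonzero row vectors, and the index set $C$ may be infinite.

A *basic set* $E\subset C$ consists of $n$ constraints with independent vectors $A_i$. Its *basic solution* is the point at which they are all active. Its *multipliers* are defined by $-A_0=\sum_{i\in E}\lambda_iA_i$, and $E$ is *dually admissible* if they are nonnegative.

A dual simplex method starts from a given dually admissible set $E_0$ and produces such sets $E_t$, with basic solutions $x_t$. If $x_t\in W$, then $x_t$ is optimal and the method stops. Otherwise it makes an *exchange*: a constraint $j_t$ violated at $x_t$ enters, and the constraint selected by the ratio test leaves and is forgotten. Throughout the paper, ties in the ratio test are broken lexicographically.

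In Part B of the inner search method of Korytowski [12], the entering constraint is found from a *starting point* $v_t\in W$. One follows the segment from $v_t$ to $x_t$ as far as its last admissible point

$$y_t=v_t+\tau_t(x_t-v_t), \tag{1.2}$$

and takes for $j_t$ a constraint which blocks the way there. The optimal cost lies between $A_0x_t$ and $A_0y_t$.

For finite $C$, termination is proved in [12] by counting basic sets, and a useful estimate of the number of iterations is left open. The experiments reported there suggest that the method is at its best when the constraints greatly outnumber the variables, and that its rate depends on the position of $v_t$. This raises two questions. Is there an estimate in which the number of constraints does not occur? How much can the choice of $v_t$ improve it?

For methods that follow the edges of $W$ no such estimate exists, as regular polygons show. For dual methods there are two obstacles. The gain in one exchange is proportional to a multiplier, which may be arbitrarily small, and a forgotten constraint may be violated again.

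The dual simplex method with infinite $C$ is also known as the semi-infinite simplex method [9] and, in approximation theory, as the single-point exchange algorithm [5]. The convergence theorems known to us avoid the obstacles by an additional assumption or by changing the method:

- The classical proof for the exchange algorithm assumes the Haar condition [5]. Carasso and Laurent [4] remove it by replacing the basis with a chain of bases.
- Kelley [10] and Veinott [18] retain all constraints.
- Topkis [17] and Zhou, Gupta and Udell [19] discard constraints, but rely on curvature of the objective. Eaves and Zangwill [8] discard them only after sufficient progress.
- For finite problems, the estimate of Kitahara and Mizuno [11] depends on the smallest positive multiplier over all dually admissible sets.

With $m$ constraints and fixed $n$, Clarkson's method [6] needs $O(\log m)$ small subproblems in expectation, but it samples from the whole list of constraints. Entering a random violated constraint can take $\Omega((\log m)^n)$ exchanges [14]. Moving inner points are used in [2], [15] and [16]. We know of no estimate for them that is independent of $m$ when only a basis is kept.

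Our purpose is to answer both questions. Theorem 3 bounds the length of every run in which each entering constraint is violated by a fixed relative amount. It gives convergence of the semi-infinite simplex method for bounded coefficients and a nonempty bounded optimal set (Theorem 4), and of the exchange algorithm without the Haar condition (Corollary 5).

On a convex body, Part B converges whenever the starting points stay a fixed distance from the boundary (Theorem 6). It converges linearly under a simple rule for moving them (Theorem 7). A constant starting point does not guarantee such a rate (Theorem 9).

All our upper estimates grow at least exponentially with $n$. They concern exchange methods and do not compete with the polynomial bounds for methods of ellipsoid type.

**2. Auxiliary results.** We first recall the exchange. Let $A_{j_t}=\sum_{i\in E_t}\gamma_iA_i$. Since $W\ne\emptyset$, some $\gamma_i$ is positive. The leaving index minimizes $\lambda_i/\gamma_i$ over $\gamma_i>0$. If $\theta$ is this minimum, then

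$$A_0(x_{t+1}-x_t)=\theta\,(A_{j_t}x_t-b_{j_t})\ge0.$$

Let $E_0=\{i_1,\dots,i_n\}$. The lexicographic rule [7] performs the ratio test for the cost

$$a(\eta)=A_0-\eta A_{i_1}-\dots-\eta^nA_{i_n}$$

with $\eta>0$ sufficiently small. In each basic set the multipliers of $a(\eta)$ are linearly independent polynomials in $\eta$. Hence no ties occur and the multipliers stay positive. Consequently, for every finite segment of a run, renumbered $0,\dots,N$, there is a row vector $a$ such that

$$ax_0<ax_1<\dots<ax_N. \tag{2.1}$$

We shall also use the following fact.

(2.2) *If $E_t$ and another basic set $E'\subset E_t\cup\{j_t\}$ both have positive multipliers, then $E_{t+1}=E'$.*

Indeed, the nonnegative multiplier vectors supported on $E_t\cup\{j_t\}$ form a segment, and these two sets are its ends.

We now pass to $R^{n+1}$ and put

$$p_t=(x_t,1),\qquad \ell_i(x,\xi)=A_ix-b_i\xi.$$

Fix a segment $0,\dots,N$ of a run and let $F_t=E_0\cap\dots\cap E_t$. Each $i\in E_t\setminus F_t$ has an *entry time*, the last $e<t$ with $j_e=i$.

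For $0\le k\le n$, let $T_k$ be the set of times $t$ with $|F_t|=n-k$, and suppose it is nonempty. The sets $F_t$ are nested, so they equal the same set $F$ for all $t\in T_k$. Let $V$ be the common kernel of the $\ell_i$, $i\in F$. Its dimension is $k+1$.

For $t\in T_k$, let $e_1<\dots<e_k$ be the entry times of the members of $E_t\setminus F$, and put $e_{k+1}=t$. The vectors $p_{e_1},\dots,p_{e_{k+1}}$ lie in $V$. For $q\le k$, the constraint $j_{e_q}$ is violated at time $e_q$ and basic from time $e_q+1$ to time $t$. Thus

$$\ell_{j_{e_q}}(p_{e_q})>0,\qquad \ell_{j_{e_q}}(p_{e_u})=0\quad\text{for } q<u\le k+1. \tag{2.3}$$

These $k+1$ vectors therefore form a basis of $V$. Let $K_t$ be the cone of their combinations with strictly positive coefficients.

LEMMA 1. *Every point of $V$ belongs to at most $k!$ of the cones $K_t$, $t\in T_k$.*

Proof. Fix $p\in V$ and consider any $t\in T_k$ for which $p=\sum_u\alpha_up_{e_u}$ with all $\alpha_u>0$. We show that, for $q\le k$, the values $e_1,\dots,e_{q-1}$ leave at most $k-q+1$ possibilities for $e_q$.

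Apply $\ell_{j_{e_1}},\dots,\ell_{j_{e_{q-1}}}$ to $p$ in turn. By (2.3), this determines $\alpha_1,\dots,\alpha_{q-1}$. It therefore determines the vector

$$\sum_{u\ge q}\alpha_up_{e_u}=\xi\,(z,1),\qquad \xi>0.$$

The point $z$ is a convex combination of $x_{e_q},\dots,x_{e_{k+1}}$ with positive weights. By (2.1),

$$ax_{e_q}<az<ax_t.$$

Let $s$ be the first time with $ax_s>az$. Then $s$ depends only on $p$ and $e_1,\dots,e_{q-1}$, and $e_q<s\le t$.

It follows that $E_s$ contains $F$ and $j_{e_1},\dots,j_{e_q}$, and that at time $s$ the latter constraints have entry times $e_1,\dots,e_q$. So $e_q$ is the entry time of one of the $k-q+1$ members of

$$E_s\setminus\bigl(F\cup\{j_{e_1},\dots,j_{e_{q-1}}\}\bigr).$$

Hence there are at most $k!$ sequences $e_1,\dots,e_k$. Each determines $E_t$, and by (2.1) it determines $t$. ∎

The second lemma is needed for moving the starting point. Let $W$ be a convex body and $v$ an interior point. Denote by $\|\cdot\|_v$ the norm whose unit ball is

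$$M(v)=(W-v)\cap(v-W),$$

a translate of the region introduced by Macbeath [13]. Let $\mu(v)$ be the largest value of $|\det(u_1,\dots,u_n)|$ with $u_1,\dots,u_n\in M(v)$.

LEMMA 2. *If $y\in W$ and $v'=v+(y-v)/(4n)$, then*

$$\mu(v')\ge\frac12\Bigl(1+\frac{\|y-v\|_v}{4n}\Bigr)\mu(v).$$

Proof. Put $d=y-v$ and $\theta=1/(4n)$. For $u\in M(v)$ and $|\omega|\le1$, the vector $u'=(1-2\theta)u+\omega\theta d$ belongs to $M(v')$, because

$$v'\pm u'=(1-2\theta)(v\pm u)+2\theta\Bigl(v+\frac{1\pm\omega}{2}\,d\Bigr)\in W.$$

Let $u_1,\dots,u_n$ attain $\mu(v)$. Write $d=\sum d_iu_i$ and form $u_i'$ with $\omega_i=\operatorname{sign}d_i$. The determinant formula for a rank-one update gives

$$|\det(u_1',\dots,u_n')|=(1-2\theta)^n\Bigl(1+\frac{\theta}{1-2\theta}\sum|d_i|\Bigr)\mu(v).$$

Finally, $(1-2\theta)^n\ge1/2$ and $\sum|d_i|\ge\|d\|_v$. ∎

**3. The number of deep exchanges.** Let $\|\cdot\|$ be any norm on $R^{n+1}$ and $\|\cdot\|_*$ its dual. The *depth* of the exchange at time $t$ is

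$$\frac{\ell_{j_t}(p_t)}{\|\ell_{j_t}\|_*\,\|p_t\|}\in(0,1].$$

The numerator is the violation of the entering constraint. For $0<\delta\le1$ put

$$\Gamma(\delta)=2\,n!\,(n+1)!\,(2/\delta)^n.$$

THEOREM 3. *If $N$ consecutive exchanges all have depth at least $\delta$ in one and the same norm, then $N\le\Gamma(\delta)$.*

Proof. We use the notation of Lemma 1 for this segment. For $t\in T_k$, let $S_t$ be the simplex with vertices $0$ and $p_{e_q}/\|p_{e_q}\|$, $q=1,\dots,k+1$. It lies in the half $B$ of the unit ball of $V$ on which $\xi\ge0$, and its interior lies in $K_t$.

For $q\le k$, put $\varphi_q=\ell_{j_{e_q}}/\|\ell_{j_{e_q}}\|_*$. Let $\varphi_{k+1}$ be a functional of norm one with $\varphi_{k+1}(p_t)=\|p_t\|$. The map

$$(\varphi_1,\dots,\varphi_{k+1}):V\to R^{k+1}$$

takes the unit ball into $[-1,1]^{k+1}$. By (2.3), it takes the nonzero vertices of $S_t$ to the columns of a triangular matrix with determinant at least $\delta^k$. Hence

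$$\frac{\operatorname{vol}S_t}{\operatorname{vol}B}\ge\frac{\delta^k}{2^k(k+1)!}.$$

By Lemma 1, the volumes of the $S_t$, $t\in T_k$, add up to at most $k!\operatorname{vol}B$. So $|T_k|\le k!\,(k+1)!\,(2/\delta)^k$. Since $T_0=\{0\}$,

$$N\le\sum_{k=1}^nk!\,(k+1)!\,(2/\delta)^k\le\Gamma(\delta).\qquad∎$$

Volumes of cones are used in [3] to bound diameters of polyhedra. The cones there are normal cones, and a bound on subdeterminants makes them large. Our cones are spanned by past basic solutions, and the depth of the exchanges makes them large.

**4. Convergence of the semi-infinite simplex method.** Put $g(x)=\sup_{i\in C}(A_ix-b_i)$. The Euclidean norm is denoted by $|\cdot|$.

THEOREM 4. *Assume that the vectors $(A_i,b_i)$ form a bounded set and that the set of optimal solutions is nonempty and bounded. Let every entering constraint satisfy*

$$A_{j_t}x_t-b_{j_t}\ge\beta g(x_t)$$

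*for a constant $\beta>0$. Then either the method stops at an optimal solution, or $A_0x_t$ tends to the optimal cost and a subsequence of $\{x_t\}$ tends to an optimal solution.*

Proof. Let the run be infinite. Apply Theorem 3, with the Euclidean norm, to its tails. We obtain a subsequence along which the depth tends to zero. Since the $\ell_i$ are bounded, $g(x_t)/|p_t|\to0$ along it. We may also assume that $p_t/|p_t|$ tends to a unit vector $(u,\xi)$. Then $\xi\ge0$ and $A_iu\le b_i\xi$ for every $i$.

The numbers $A_0x_t$ lie between $A_0x_0$ and the optimal cost. If $\xi=0$, we therefore have $A_0u=0$, $u\ne0$ and $A_iu\le0$ for all $i$. This makes the optimal set unbounded, a contradiction.

Thus $\xi>0$, and the subsequence tends to $u/\xi\in W$. The cost of this point does not exceed the optimal cost, so it is optimal. The whole sequence $A_0x_t$ converges because it is monotone. ∎

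For $\beta=1$, read in the dual problem, this is convergence of column generation with Dantzig's rule when each column is discarded as soon as it leaves the basis.

In uniform approximation the estimate does not depend on the data at all. Let $S$ be a compact space, $U$ any $(n-1)$-dimensional space of continuous real functions on $S$, and $f\notin U$ a continuous function. The problem is to minimize $z$ over $(u,z)\in U\times R$ subject to

$$\pm(f(s)-u(s))\le z\quad\forall s\in S.$$

The single-point exchange algorithm enters a point at which $|f-u_t|$ is largest.

COROLLARY 5. *Let this algorithm start from a dually admissible set with $z_0\ge0$, and let $0<\varepsilon<1$. Then for some $t\le\Gamma(\varepsilon/6)$,*

$$(1-\varepsilon)\|f-u_t\|_\infty\le z_t\le\operatorname{dist}(f,U).$$

Proof. Let $u^*$ be a best approximation, with error $\rho>0$. Use the norm

$$\|(u,z,\xi)\|=\max\{\|u-\xi u^*\|_\infty,\ |z|,\ \rho|\xi|\}.$$

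Each functional $\pm(\xi f(s)-u(s))-z$ has norm at most $3$. Since $0\le z_t\le\rho\le\|f-u_t\|_\infty$, we have $\|p_t\|\le2\|f-u_t\|_\infty$. As long as the first asserted inequality fails, the violation exceeds $\varepsilon\|f-u_t\|_\infty$, so the depth exceeds $\varepsilon/6$. Now apply Theorem 3. ∎

**5. Convergence of Part B.** In this section $W$ is compact, has nonempty interior, and has diameter $D$. We assume that some constraint is active at every boundary point. This holds for finite $C$, and for any convex body described by all its supporting half-spaces.

For $0<\varepsilon<1$, call iteration $t$ *$\varepsilon$-accurate* if $x_t\in W$ or

$$A_0(y_t-x_t)\le\varepsilon|A_0|D.$$

Let $v_t$ be interior, let $x_t\notin W$, and put $\sigma_t=b_{j_t}-A_{j_t}v_t>0$. From (1.2),

$$\ell_{j_t}(\tau_tp_t)=(1-\tau_t)\sigma_t,\qquad A_0(y_t-x_t)=\frac{1-\tau_t}{\tau_t}\,A_0(v_t-y_t). \tag{5.1}$$

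THEOREM 6. *If all starting points are at distance at least $r>0$ from the boundary of $W$, then some iteration $t\le\Gamma(r\varepsilon/(4D))$ of Part B is $\varepsilon$-accurate.*

Proof. Place the origin in $W$ and use the norm $\max\{|x|/D,|\xi|\}$. We have

$$\tau_tp_t=(y_t-(1-\tau_t)v_t,\ \tau_t).$$

Both $y_t$ and $(1-\tau_t)v_t$ lie in $W$, so $\|\tau_tp_t\|\le1$. Since $b_{j_t}=A_{j_t}y_t$, we have $\|\ell_{j_t}\|_*\le2D|A_{j_t}|$. Also, $\sigma_t\ge r|A_{j_t}|$.

If iteration $t$ is not $\varepsilon$-accurate, then (5.1) gives $(1-\tau_t)/\tau_t>\varepsilon$, whence $1-\tau_t>\varepsilon/2$. Its depth is therefore at least $r\varepsilon/(4D)$, and Theorem 3 applies. ∎

To get a linear rate, we keep the depth bounded below in a norm adapted to the starting point. When this fails, we move the starting point. The exchange is made in every iteration, whether or not the point moves.

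RULE R. *If*

$$\tau_t\le\frac12\qquad\text{and}\qquad v_t-\frac{y_t-v_t}{12n}\in W, \tag{5.2}$$

*put $v_{t+1}=v_t$. Otherwise put $v_{t+1}=v_t+(y_t-v_t)/(4n)$.*

The rule costs one membership test and stores one point. It uses none of $r$, $D$ and $\varepsilon$. Every starting point is a convex combination of $v_0$ and earlier boundary points.

THEOREM 7. *Let $v_0$ be at distance at least $r>0$ from the boundary of $W$. Under Rule R, some iteration*

$$t\le16n\Bigl(\Gamma\Bigl(\frac1{26n}\Bigr)+1\Bigr)\ln\frac{D}{r\varepsilon}$$

*of Part B is $\varepsilon$-accurate. For $n\ge2$ the coefficient of the logarithm is $n^{O(n)}$.*

Proof. Suppose that none of the iterations $0,\dots,N-1$ is $\varepsilon$-accurate. Call an iteration *stationary* if (5.2) holds. Among the others, let $N_1$ have $\tau_t>1/2$ and let $N_2$ have $\tau_t\le1/2$.

Consider consecutive stationary iterations, with common starting point $v$. Use the norm

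$$\|(x,\xi)\|=\max\Bigl\{\frac{\|x-\xi v\|_v}{12n},\ |\xi|\Bigr\}.$$

By (5.2), $\|y_t-v\|_v\le12n$, so $\|\tau_tp_t\|\le1$. Since the constraint $j_t$ holds on $W$, we have $|A_{j_t}u|\le\sigma_t\|u\|_v$ for every $u$. Moreover,

$$\ell_{j_t}(x,\xi)=A_{j_t}(x-\xi v)-\sigma_t\xi,$$

so $\|\ell_{j_t}\|_*\le13n\sigma_t$. By (5.1) the depth is at least $1/(26n)$. Theorem 3 yields

$$N\le(N_1+N_2+1)\bigl(\Gamma(1/(26n))+1\bigr). \tag{5.3}$$

To bound $N_1$, put $G_t=A_0(v_t-x_t)\ge0$. This sequence is nonincreasing. If $\tau_t>1/2$, then

$$G_t=\frac{A_0(v_t-y_t)}{\tau_t}\le2|A_0|D,\qquad G_{t+1}\le\Bigl(1-\frac1{8n}\Bigr)G_t,\qquad A_0(y_t-x_t)\le\frac{G_t}2.$$

At the $(q+1)$-st such iteration, therefore, $A_0(y_t-x_t)\le e^{-q/(8n)}|A_0|D$. Hence

$$N_1\le1+8n\ln(1/\varepsilon).$$

To bound $N_2$, use Lemma 2. Each of the $N_1$ moves multiplies $\mu(v_t)$ by at least $1/2$. Each of the $N_2$ moves has $\|y_t-v_t\|_{v_t}>12n$, and so at least doubles it. Since $\mu(v_0)\ge r^n$ and $\mu\le D^n$,

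$$N_2\le N_1+n\log_2(D/r).$$

As $D\ge2r$, these bounds give $N_1+N_2+1\le16n\ln(D/(r\varepsilon))$. Substitution in (5.3) finishes the proof. ∎

**6. A lower estimate for a constant starting point.** We show that the exponent of $1/\varepsilon$ in Theorem 6 must grow linearly with $n$. We first construct a three-dimensional block in which the basic solution circles a triangular prism while descending slowly. We then nest such blocks in the manner of deformed products [1]. Until Theorem 9 the problems are written as maximizations.

Fix integers $\nu\ge1$ and $K\ge\max\{5,\nu\}$. Put

$$\Delta=\frac1{3K},\qquad h_j=1-j\Delta,\qquad \kappa=\frac{\Delta}{2-\Delta},\qquad w_q=\frac{3^{-q}\Delta}{10}.$$

A block has variables $(\pi,h)$, where $\pi_0+\pi_1+\pi_2=1$ and subscripts of $\pi$ are read modulo $3$. Let $V_j$ be the vertex of the triangle $\pi\ge0$ at which $\pi_j=1$. Define the *roofs*

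$$H_{-1}(\pi)=1-\tfrac12\Delta\pi_1-\Delta\pi_2,$$

$$H_j(\pi)=h_j-\pi_j-\Delta\pi_{j+1}-\tfrac32\Delta\pi_{j+2},\qquad 0\le j<3K.$$

The five *walls* of a block are

$$-\pi_i\le0\ \ (i=0,1,2),\qquad h-H_{-1}(\pi)\le0,\qquad -h-2\le0.$$

For $k\le\nu$, the system $\Pi_k(s)$ has blocks $(\pi^q,h^q)$, $q=1,\dots,k$. It consists of their walls and of the *cuts*

$$w_qe^{h_j}\Bigl(h^q-H_j(\pi^q)-4\bigl(s+\pi_2^{q+1}+\dots+\pi_2^k\bigr)\Bigr)\le0,\qquad 0\le j<3K. \tag{6.1}$$

Violations are measured by the left-hand sides as written. Each factor $w_qe^{h_j}$ is below $\Delta/10$.

For $s\ge-1/4$ the system is feasible: take $(V_0,-2)$ in every block. If block $k$ of $\Pi_k(0)$ is fixed, the constraints of the other blocks form $\Pi_{k-1}(\pi_2^k)$. We call this the *lower system*.

Consider block $k$ of $\Pi_k(0)$ alone, with objective $h$. Define two families of basic sets.

- $X_j$, for $0\le j\le3K$, consists of the roof $H_{j-1}$ and the walls $\pi_{j+1}\ge0$, $\pi_{j+2}\ge0$. Its solution is $(V_j,h_j)$.
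- $Y_j$, for $0\le j<3K$, consists of the roofs $H_{j-1}$, $H_j$ and the wall $\pi_{j+2}\ge0$. Its solution has $\pi_j=-\kappa$, $\pi_{j+1}=1+\kappa$ and $h=h_j-\kappa$.

All these solutions have $h\ge0$.

The multipliers of $X_j$ are positive because $V_j$ is the unique maximizer of $H_{j-1}$ on the triangle. For $Y_j$, note that $H_{j-1}$ decreases and $H_j$ increases from $V_j$ to $V_{j+1}$. A convex combination of them with positive weights is therefore constant on that edge. Both roofs are lower at $V_{j+2}$ than at $V_{j+1}$, so the multiplier of the wall is positive too.

At $X_j$ all walls hold, and the violation of cut $i$ is at most

$$w_ke^{h_i}(1+h_j-h_i)\le w_ke^{h_j}. \tag{6.2}$$

It equals $w_ke^{h_j}$ exactly when $i=j$.

At $Y_j$ the wall $\pi_j\ge0$ is violated by $\kappa>\Delta/2$. The other walls hold: the top wall is active for $j=0$, and for $j\ge1$ its left-hand side is at most $-\Delta-\kappa+\Delta(1+\kappa)<0$. Each cut is violated by less than $3\Delta/10$, since $h\le1$ and $H_i(\pi)\ge-1-\kappa$.

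By (2.2), the most violated constraint rule in this block follows the path

$$X_0,\ Y_0,\ X_1,\ Y_1,\ \dots,\ X_{3K}. \tag{6.3}$$

Let $I_k$ be the basic set made of $X_0$ in every block. Call an objective *generic* if it gives no zero multiplier in any basic set.

LEMMA 8. *For $1\le k\le\nu$ there are generic objectives $c_k$, arbitrarily close to $h^k$, for which $I_k$ has positive multipliers and the following holds. Every run of the most violated constraint rule on $\Pi_k(0)$ from $I_k$ has an initial part with at least $K^k$ exchanges, in which all entering constraints are violated by at least $w_k$ and block $k$ stays on the path* (6.3).

Proof. For $k=1$, this follows from (6.3), with any generic objective close enough to $h^1$.

Let $k>1$. Consider all unions of a set from (6.3) with a basic set of the lower system that has positive multipliers for $c_{k-1}$. The constraints of block $k$ do not contain lower variables. Hence, for small $\eta>0$, all these finitely many unions have positive multipliers for $h^k+\eta c_{k-1}$. Let $c_k$ be a generic perturbation of this objective which preserves that property.

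Along (6.3) we have $\pi_2^k\ge-\kappa\ge-1/4$, so the lower system is feasible. By (2.2), an entering lower constraint causes an exchange of the lower system alone. An entering constraint of block $k$ causes the next step of (6.3) and leaves the lower basic set unchanged. The run is finite and cannot stop while block $k$ has a violated constraint. It therefore traverses all of (6.3).

Take $j\equiv2\pmod3$ and consider the moment at which cut $j$ of block $k$ enters. We claim that the lower basic set is then $I_{k-1}$.

At this moment $\pi_2^k=1$ and all violations are below $\Delta/10$. In each lower block this gives

$$-\Delta/10\le\pi_i\le1+\Delta/5,\qquad h\le1.1,\qquad H_{-1}(\pi)>0,\qquad H_i(\pi)\ge-1.2\ \ (i\ge0).$$

The shift subtracted in (6.1) is at least $4(1-\nu\Delta/10)\ge3.6$. So no lower cut is active.

The lower basic set thus consists of three walls in each block. The three side walls are dependent, and the top and bottom walls are not both active. The lower basic solution is therefore a vertex of the product of prisms defined by the walls. By dual admissibility it maximizes $c_{k-1}$ on this simple polytope. The unique maximizing vertex has the basic set $I_{k-1}$, which proves the claim.

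After this exchange, block $k$ is at $Y_j$, with $\pi_2^k=-\kappa$, and the lower blocks are at $(V_0,1)$. The lower walls hold, and the lower cuts are violated by at most $(2+4\kappa)\Delta/10<\kappa$. So block $k$ moves at once to $X_{j+1}$, where $\pi_2^k=0$.

The lower system is now $\Pi_{k-1}(0)$ with basic set $I_{k-1}$. By (6.2), violations in block $k$ are at most $ew_k<w_{k-1}$. By induction, the next $K^{k-1}$ exchanges take place in the lower system, with violations at least $w_{k-1}$.

This happens for each of the $K$ values $j=2,5,\dots,3K-1$. End the initial part after the last such series. Before $X_{3K}$ is reached, block $k$ always has a constraint violated by at least $w_k$. Hence all entering constraints in this part are violated by at least $w_k$. ∎

THEOREM 9. *For every $\nu\ge1$ there is a constant $c>0$ with the following property. For each $K\ge\max\{5,\nu\}$ there are a polytope $W\subset R^{3\nu+1}$, a cost vector and a dually admissible set such that:*

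(i) *$W$ has $\nu(3K+5)+2$ constraints, has diameter at most $1/c$, and contains the ball of radius $c$ about $0$;*

(ii) *none of the first $K^\nu$ iterations of Part B with $v_t=0$ is $(c/K)$-accurate.*

Proof. Use $(\pi_1,\pi_2,h)$ as coordinates in each block, and write $\Pi_\nu(0)$ as $\alpha_iu+\beta_i\le0$, $u\in R^{3\nu}$. Then $-2\le\beta_i\le1$. Define $W$, in the variables $(u,z)$, by

$$\alpha_iu+(1+\beta_i)z\le1,\qquad z\le1,\qquad -z\le1. \tag{6.4}$$

The coefficients are bounded independently of $K$. The walls and the bounds on $z$ confine $W$ to a ball whose radius is independent of $K$. This gives (i).

All right-hand sides equal $1$, so a ray from $0$ first meets a constraint that is most violated at its end point. On the hyperplane $z=1$ the violations are those of $\Pi_\nu(0)$.

Put $w=w_\nu$ and $\gamma=w/5$. We maximize $z+\gamma c_\nu u$, starting from $I_\nu$ together with $z\le1$.

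For the objective $h^\nu$, the multipliers of a set in (6.3) add up to at most $1/w+2$. Indeed, the roofs contribute at most $1/w$ and each side wall at most $1$. Choose $c_\nu$ so close to $h^\nu$ that:

- the multipliers of each basic set in the initial part of Lemma 8 add up to at most $2/w$;
- $|c_\nu u-h^\nu|\le1/100$ on $W$ and at all basic solutions of $\Pi_\nu(0)$.

When $z\le1$ is added to a basic set of that initial part, its multiplier is at least $1-4\gamma/w=1/5$. By (2.2), Part B therefore reproduces a run of Lemma 8, with $z=1$. During its first $K^\nu$ iterations the objective at the basic solution is at least $1-\gamma/100$.

It remains to bound the optimum. The average of the last three roofs is the constant $-b$, where

$$b=\tfrac13\bigl(1-\tfrac72\Delta\bigr)\in\bigl[\tfrac14,\tfrac13\bigr].$$

Write the corresponding three constraints of block $\nu$ in (6.4) as $\alpha_iu+\beta_iz\le1-z$. Divide each by its factor $we^{h_j}\ge w$ and average. On $W$ we obtain $h^\nu+bz\le(1-z)/w$, and hence

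$$h^\nu+\tfrac14\le2(1-z)/w,\qquad z+\gamma h^\nu\le1-\gamma/4.$$

So in all these iterations the value of the basic solution differs from the optimum by at least

$$\gamma\Bigl(\frac14-\frac2{100}\Bigr)\ge\frac{3^{-\nu}}{750K}.$$

Since $|A_0|D$ is bounded independently of $K$, (ii) follows. ∎

**7. Some computational questions.**

7.1. *Exact termination.* For integer data, Theorem 7 bounds the length of the entire run.

COROLLARY 10. *Let $n\ge2$, and let $W$ be a polytope with nonempty interior. Suppose that all entries of $A_0$, $A_i$ and $b_i$ are integers of modulus at most $2^L$, $L\ge1$, and that $v_0$ is at distance $r>0$ from the boundary. Then Part B with Rule R stops at an optimal basic solution after at most $n^{O(n)}(L+|\log r|)$ exchanges.*

Proof. Put $Q=n!\,2^{nL}$. By Cramer's rule, the signs of the multipliers of $a(\eta)$ and the comparisons in the ratio test are decided by polynomials in $\eta$ with integer coefficients of modulus at most $2Q^2$. At $\eta=1/(4Q^2)$ each has the sign of its lowest nonzero coefficient.

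Rule R does not involve the cost. The run is therefore also a run for this fixed cost $a=a(\eta)$, with positive multipliers.

If $x_t\notin W$, then $ax_t<ax_{t+1}\le\min_Wax$. Comparing denominators gives

$$a(y_t-x_t)\ge\min_Wax-ax_t\ge(4Q^2)^{-n}Q^{-2}.$$

Also $D\le2\sqrt n\,Q$ and $|a|\le2\sqrt n\,2^L$. Apply Theorem 7 to the cost $a$ with $\log(1/\varepsilon)=O(n^2(L+\log n))$. ∎

7.2. *Inexact search.* Theorem 7 does not require exact boundary points. It is enough to be able to test membership in $W$ and to find a violated constraint.

Let $\tau_t$ be the first of $1/2,1/4,\dots$ for which the point (1.2) lies in $W$. Enter any constraint violated at $v_t+2\tau_t(x_t-v_t)$, and replace $1/2$ by $1/4$ in (5.2). In a stationary iteration,

$$\ell_{j_t}(\tau_tp_t)>\sigma_t/2-\tau_t\sigma_t\ge\sigma_t/4.$$

The estimates of $N_1$, which now counts the iterations with $\tau_t=1/2$, and of $N_2$ are unchanged. So Theorem 7 holds with $52n$ in place of $26n$.

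7.3. *Permanent constraints.* One might keep a bounding polytope permanently, reoptimize over it after each new cut, and discard only the inactive cuts. Theorem 4 is false for this modification.

Maximize $h$ over the prism $\pi\ge0$, $|h|\le1$, subject to the cuts

$$e^{h_j}(h-H_j(\pi))\le0,\qquad j=0,1,\dots$$

Here $h_j=2^{-j}$, and $H_j$ is the affine function with values

$$h_j-1,\qquad h_{j+1},\qquad (h_{j+1}+h_{j+2})/2$$

at $V_j$, $V_{j+1}$, $V_{j+2}$, respectively.

With cut $j-1$ alone, the unique optimum over the prism is $(V_j,h_j)$. As in (6.2), the most violated cut there is cut $j$. After it is added, the optimum is $(V_{j+1},h_{j+1})$. Cut $j-1$ is inactive at this point and is discarded.

The values tend to $0$. However, averaging three consecutive roofs gives $h\le h_j-1/3$ for every $j$, so the true maximum is at most $-1/3$. Theorem 3 does not prevent this, because during reoptimization the permanent constraints enter with depths tending to zero.

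**8. Conclusions.** The central fact is Lemma 1: the cones spanned by a basic solution and the points at which its constraints entered overlap at most $n!$ times. It replaces the lower bounds on multipliers that the Haar condition supplies in the classical proof.

For inner search on a convex body, the resulting estimates do not involve the number of constraints. They also show how much the starting point matters. For fixed $n=3\nu+1$ and bounded $D/r$, a constant starting point can require order $\varepsilon^{-\nu}$ exchanges, whereas Rule R requires $O(\log(1/\varepsilon))$.

We have not determined the exact exponent for a constant starting point, or the true dependence on $n$ under Rule R. The choice $v_{t+1}=y_t$, also mentioned in [12], is not covered by our estimates.

## References

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), pp. 57–90.

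[2] W. Ben-Ameur and J. Neto, *Acceleration of cutting-plane and column generation algorithms: applications to network design*, Networks 49 (2007), pp. 3–17.

[3] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier, *On sub-determinants and the diameter of polyhedra*, Discrete Comput. Geom. 52 (2014), pp. 102–115.

[4] C. Carasso and P. J. Laurent, *Un algorithme de minimisation en chaîne en optimisation convexe*, SIAM J. Control Optim. 16 (1978), pp. 209–235.

[5] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York 1966.

[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM 42 (1995), pp. 488–499.

[7] G. B. Dantzig, A. Orden and P. Wolfe, *The generalized simplex method for minimizing a linear form under linear inequality restraints*, Pacific J. Math. 5 (1955), pp. 183–195.

[8] B. C. Eaves and W. I. Zangwill, *Generalized cutting plane algorithms*, SIAM J. Control 9 (1971), pp. 529–542.

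[9] K. Glashoff and S.-Å. Gustafson, *Linear Optimization and Approximation*, Springer, New York 1983.

[10] J. E. Kelley, *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math. 8 (1960), pp. 703–712.

[11] T. Kitahara and S. Mizuno, *A bound for the number of different basic solutions generated by the simplex method*, Math. Programming 137 (2013), pp. 579–586.

[12] A. Korytowski, *Inner search methods for linear programming*, Zastos. Mat. 20 (1990), pp. 307–327.

[13] A. M. Macbeath, *A theorem on non-homogeneous lattices*, Ann. of Math. 56 (1952), pp. 269–293.

[14] M. Milatz, *Random walks on polytopes of constant corank*, arXiv:1802.09324, 2018.

[15] K. Paparrizos, N. Samaras and G. Stephanides, *A new efficient primal dual simplex algorithm*, Comput. Oper. Res. 30 (2003), pp. 1383–1399.

[16] D. Porumbel, *Projective cutting-planes*, SIAM J. Optim. 30 (2020), pp. 1007–1032.

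[17] D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Oper. Res. 18 (1970), pp. 404–413.

[18] A. F. Veinott, *The supporting hyperplane method for unimodal programming*, Oper. Res. 15 (1967), pp. 147–152.

[19] S. Zhou, S. Gupta and M. Udell, *Limited memory Kelley's method converges for composite convex and submodular objectives*, in: *Advances in Neural Information Processing Systems* 31, 2018.
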